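# Worst-Case Number of Hyperboxes in the Two-Stage Box Decomposition for Expected Hypervolume Improvement

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-objective Bayesian global optimization, the Expected Hypervolume Improvement (EHVI) is commonly evaluated as a sum over hyperboxes that partition the non-dominated space. For $d\ge4$ objectives, Yang, Emmerich, Deutz and Bäck obtain these hyperboxes in two stages. They list the local lower bounds of the $n$ non-dominated points and then decompose the region above these bounds. They state that this gives $\Theta(n^{\lfloor d/2\rfloor})$ hyperboxes, and they hypothesize that there is one hyperbox per bound.

This paper shows that both statements can fail, even for points in general position. For fixed $d$, the worst case over all fronts and all orders of processing the bounds is $\Theta(n^3)$ for $d=5$, and $\Theta(n^{d-1})$ for $d=4$ and $d\ge6$. In the latter cases it is reached on fronts that admit a partition into $O(n^{\lceil\log_2d\rceil})$ hyperboxes, and this exponent cannot be lowered. Processing the bounds in their order of creation can give $\Omega(n^{d-2})$ hyperboxes. Sorting them by any fixed comparison rule can give $\Omega(n^{d-4})$. All lower bounds count only hyperboxes of positive volume.

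## 1 Introduction

When objective functions are expensive, multi-objective Bayesian global optimization selects each new evaluation by maximizing an infill criterion. The EHVI and the Probability of Improvement are two such criteria. Both can be integrated in closed form over a hyperbox. Once the non-dominated space has been partitioned, each call to the criterion therefore takes time proportional to the number of hyperboxes.

Exact EHVI algorithms for more than two objectives were given by Couckuyt et al. [5] and Hupkens et al. [10]. Emmerich et al. [8] needed only $n+1$ slices in the 2-D case, and Yang et al. [15] only $2n+1$ in the 3-D case. For $d\ge4$, Yang, Emmerich, Deutz and Bäck [14, Algorithm 3] combined two algorithms. The first, DKLV17 [6], computes the set $L$ of local lower bounds. The second, LKF17 [13], treats $L$ as a new front and partitions the region above it. This two-stage scheme was later adopted in BoTorch [2]. Box decompositions are also used for other criteria [7], although a single hypervolume can be computed asymptotically faster without them [4].

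According to [14, Sect. 4.2.3], the scheme yields $\Theta(n^{\lfloor d/2\rfloor})$ hyperboxes, and their exact number is hypothesized to be $|L|$. However, LKF17 receives $|L|$ points, so its analysis gives only $O(|L|^{\lfloor d/2\rfloor})$. These points share many coordinate values, and LKF17 breaks the ties according to the order of its input. That order is not specified in [14].

Tie-breaking is known to be costly in other settings. Avis et al. [1] showed this for convex hulls. Bayer et al. [3, Example 5.6] applied the perturbation studied here to monomial ideals, and noted that the size of the resulting resolution depends on the perturbation. I know of no earlier analysis of the two-stage scheme. The constructions below start from the familiar products of staircases (see, e.g., [13, Sect. 3.2]). Their new ingredient is a processing order that carries out a binary search over the coordinates.

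The contributions, for fixed $d\ge4$ and fronts in general position, are as follows.

- The worst case over fronts and orders is $\Theta(n^{d-1})$, except that it is $\Theta(n^3)$ for $d=5$ (Theorems 1, 2 and 4).
- For $d\ne5$, the worst case occurs with $|L|=O(n^{\lceil\log_2d\rceil})$ and with no smaller exponent. With $|L|=O(n)$, a bad order can still give $\Theta(n^{\lfloor d/2\rfloor})$ hyperboxes (Theorems 1 and 3).
- The bound stated in [14] fails for the order of creation when $d\ge5$, and for every fixed comparison rule when $d\ge9$ (Theorems 4 and 5).

Section 2 describes the algorithm, and Section 3 defines the orders and the building blocks. Section 4 determines the worst case, Section 5 treats particular orders, and Section 6 concludes.

## 2 Two-Stage Partitioning

### 2.1 Notations

All objectives are maximized. Implied constants depend only on $d$. For vectors, $y\le y'$ and $y<y'$ mean that the relation holds in every coordinate. A *front* is a finite set of mutually non-dominated points $p>r$, where $r$ is the reference point. All fronts are in *general position*: no two points agree in any coordinate.

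| Symbol | Description |
|---|---|
| $P$ | A front with at most $n$ points |
| $U$ | The closed non-dominated space $\{y\ge r:\text{no }p\in P\text{ has }y<p\}$ |
| $L$ | The local lower bounds, i.e., the minimal elements of $U$ |
| $z\prec z'$ | $z$ is processed before $z'$ in the second stage |
| $N$ | Number of hyperboxes generated |
| $N^+$ | Number of *proper* hyperboxes, i.e., those with non-empty interior |
| $\mathbf 1$, $e_j$ | The all-ones vector and the $j$-th unit vector |

### 2.2 Local lower bounds

Elements of $L$ are called *bounds* for short. A point $z\in U$ is a bound if and only if every coordinate $j$ with $z_j>r_j$ has a *defining point* $p^j\in P$. This means that $p^j_j=z_j$ and $p^j_i>z_i$ for all $i\ne j$. It is known that $|L|=O(n^{\lfloor d/2\rfloor})$ [11, 12].

The next proposition shows why $|L|$ is the natural yardstick. It is a direct variant of the decomposition in [11, 13] and is not claimed as new.

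**Proposition 1.** *The smallest partition of $U$ into hyperboxes has exactly $|L|$ parts.*

*Proof.* A hyperbox inside $U$ can contain a bound only as its lower corner, so at least $|L|$ are needed.

If $z_j=r_j$, let $p^j$ have $r_j$ in coordinate $j$ and $\infty$ elsewhere. Put
$$R(z)=\prod_{j=1}^d\Big[z_j,\ \min_{i<j}p^i_j\Big),\qquad\min\emptyset=\infty. \tag{1}$$
Given $y\in U$, lower $y_1$ as far as possible within $U$, then $y_2$, and so on. Call the result $z$. Step $j$ is stopped by $r_j$ or by a defining point of $z$ that exceeds $y$ in all later coordinates. Hence $z\in L$ and $y\in R(z)$. Conversely, if $y\in R(z)$, then by induction step $j$ reaches $z_j$ and is stopped there by $p^j$. So the sets $R(z)$ partition $U$. ∎

### 2.3 Structure of the second stage

The second stage runs LKF17 on $L$ as a minimization problem with reference point $(\infty,\dots,\infty)$. In the tests of [13, Algorithm 1], the point being inserted counts as the larger one in every tie; see also [13, Sect. 2.4]. The algorithm thus works with
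$$\tilde z=z+\varepsilon\,\mathrm{rk}(z)\,\mathbf 1,$$
where $\mathrm{rk}(z)$ is the position of $z$ in the order $\prec$ and $\varepsilon>0$ is infinitesimal.

A *local upper bound* is a maximal $u\in(\mathbb R\cup\{\infty\})^d$ such that no $z\in L$ has $\tilde z<u$. Maximality means that each finite coordinate $j$ has a *defining bound* $z^j\in L$, with $\tilde z^j_j=u_j$ and $\tilde z^j_i<u_i$ for $i\ne j$. If $u_j=\infty$, then $\tilde z^j$ denotes the dummy point with $\infty$ in coordinate $j$ and $r_i$ elsewhere.

By [13, Sects. 2.1 and 2.3], there are $O(|L|^{\lfloor d/2\rfloor})$ local upper bounds, and the sets
$$B(u)=[u_1,\infty)\times\prod_{j=2}^d\Big[\max_{i<j}\tilde z^i_j,\ u_j\Big) \tag{2}$$
partition the region above the points $\tilde z$. The output consists of these hyperboxes with $\varepsilon$ set to $0$. The value $v$ of $u$ at $\varepsilon=0$ is called its *corner*.

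**Lemma 1.** *Let $u$ be a local upper bound with corner $v$. Number its finite coordinates $j_1,\dots,j_s$ so that $z^{j_1}\prec\dots\prec z^{j_s}$. Then no bound is $<v$, and $z^{j_t}$ is the first element of*
$$C_t(v)=\{z\in L:\ z\le v\text{ and }z_{j_i}<v_{j_i}\text{ for all }i<t\}.$$

*Proof.* A bound $z<v$ would have $\tilde z<u$. The bound $z^{j_t}$ is $\le v$. For $i<t$, it comes later than $z^{j_i}$ but has the smaller perturbed coordinate $j_i$, so it also has the smaller unperturbed one. Thus $z^{j_t}\in C_t(v)$. An earlier $z\in C_t(v)$ would precede every $z^{j_i}$ with $i\ge t$, and would therefore satisfy $\tilde z<u$. ∎

**Lemma 2.** *Let $x\in U$ agree with no bound in any coordinate. Then $x$ lies in a proper hyperbox whose defining bounds satisfy the following.*

1. *$z^1$ minimizes $\tilde z_1$ among the bounds with $z_i<x_i$ for all $i\ge2$.*
2. *$z^2$ minimizes $\tilde z_2$ among the bounds with $\tilde z_1<\tilde z^1_1$ and $z_i<x_i$ for all $i\ge3$, if there are any.*

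*Proof.* The point $x$ lies in some $B(u)$ and remains in its interior at $\varepsilon=0$. A candidate in statement $j$ is below $u$ in all coordinates other than $j$. It therefore has $\tilde z_j\ge u_j$, and in particular $u_j$ is finite. By (2), $z^j$ is itself a candidate. ∎

## 3 Definitions

Incremental algorithms for the first stage start from $L=\{r\}$ and insert the points of $P$ one by one [6, 12]. Inserting $p$ deletes the bounds $z<p$. Each new bound arises from a deleted one, its *parent*, by raising one coordinate $j$ to $p_j$.

**Definition 1 (Order of creation).** An order of creation is obtained by keeping the bounds in a list. Surviving bounds keep their order, and new bounds are appended. New bounds that arise from the same $p$ and the same $j$ appear in the order of their parents.

**Definition 2 (Comparison rule).** A comparison rule is any total order on $\mathbb R^d$, fixed independently of the front, by which $L$ is sorted. It is *lexicographic* on a grid if two vectors are compared by the most significant coordinate in which they differ. Here the coordinates may be ranked in any way, and each may be ascending or descending.

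The constructions use $r=0$ and specify only some entries of each point. All other entries of the $i$-th listed point equal $\Lambda+i$, where $\Lambda$ exceeds every number specified in the construction. A vector is *low* if all its coordinates are below $\Lambda$. The low bounds depend only on the specified entries. If groups of points are specified on disjoint sets of coordinates, the low bounds are all the products of their separate bounds.

**Definition 3 (Chain).** Let $J$ be a set of at least two coordinates, and let $\lambda=\min J$. The chain on $J$ consists of the consecutively listed points
$$p_\lambda=a,\qquad p_i=m+1-a\quad(i\in J\setminus\{\lambda\}),\qquad a=1,\dots,m.$$

In $\mathbb R^J$, its non-dominated space is given by $\lfloor y_\lambda\rfloor+\max_{i\ne\lambda}\lfloor y_i\rfloor\ge m$. Its bounds are therefore
$$a\,e_\lambda+(m-a)\,e_i,\qquad0\le a\le m,\quad i\in J\setminus\{\lambda\}. \tag{3}$$

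**Definition 4 (Staircase).** The staircase $S(i,j)$ consists of the points
$$(p_i,p_j)=(m+1-a,\ m+a),\qquad a=m,m-1,\dots,1,$$
listed in this order.

In the plane $(i,j)$, its bounds are $c_a=(m-a,m+a)$ for $1\le a\le m$, and $c_0=(m,0)$. If the points are inserted as listed, point $a$ creates $c_a$, and point $1$ also creates $c_0$.

## 4 Worst-Case Number of Hyperboxes

### 4.1 The 4-D case

Take chains on $\{1,3\}$ and $\{2,4\}$. The low bounds are the non-negative integer vectors with $z_1+z_3=z_2+z_4=m$. Process them by decreasing $z_3$. Within a layer of equal $z_3$, use decreasing $z_4$ if $z_3$ is odd, and decreasing $z_2$ if it is even.

Adjacent layers then cut the $(y_2,y_4)$-plane into strips in perpendicular directions, and LKF17 overlays the two sets of strips. This gives order $m^2$ hyperboxes for each pair of layers, as the next subsection proves.

**Example 1.** For $m=3$, the bounds $(1,2,2,1)$, $(1,3,2,0)$, $(0,1,3,2)$ and $(0,0,3,3)$ define a local upper bound with corner $(1,3,3,3)$. Its hyperbox is $[1,\infty)\times[2,3)^3$.

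### 4.2 Higher dimensional cases

A *search tree* is a binary tree with leaves $1,\dots,d$ and inner nodes, called *keys*, $2,\dots,d$. At key $j$, the path to leaf $t$ turns right if and only if $t\ge j$.

A search tree defines an order on integer vectors. A vector $z$ walks down from the root. At key $j$ it records $z_j$, and it turns right if $z_j$ is odd and left otherwise. Of two vectors, the one with the larger value at the first differing record comes first. Remaining ties are broken arbitrarily.

For $0\le t\le d$, write
$$v^{(t)}=(v_1,\dots,v_t,\ v_{t+1}-1,\dots,v_d-1).$$

**Lemma 3.** *Suppose that the low bounds are integer vectors, ordered by a search tree. Let $v$ be a low vector with odd integer coordinates such that*

1. *no bound is $\le v^{(0)}$;*
2. *for each $t\ge1$, some bound $y\le v^{(t)}$ agrees with $v^{(t)}$ at all keys on the path to leaf $t$.*

*Then $v$ is the corner of a local upper bound whose hyperbox is proper.*

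*Proof.* Let $z^t$ be the first bound $\le v^{(t)}$, and take $y$ from condition 2. The number $v^{(t)}_j$ is odd exactly when $t\ge j$, so $y$ walks to leaf $t$. If the records of $z^t$ and $y$ differed, then $y$ would have the larger value at the first difference and would precede $z^t$. Hence $z^t$ also walks to leaf $t$, and $z^1,\dots,z^d$ are distinct.

Since $v^{(t)}$ increases with $t$, it follows that $z^d\prec\dots\prec z^1$ and $z^t\not\le v^{(t-1)}$. For $t=1$, the latter is condition 1. Consequently $z^t_t=v_t$.

Put $u_t=\tilde z^t_t$. For $i>t$ we have $z^t_i<v_i$. For $i<t$ we have $z^t_i\le v_i$ and $z^t\prec z^i$. In both cases $\tilde z^t_i<u_i$.

Suppose that some bound has $\tilde z<u$. Then $z\le v$. Let $t\ge1$ be least with $z\le v^{(t)}$. Then $z_t=v_t$, so $\tilde z_t<u_t$ forces $z\prec z^t$, contrary to the choice of $z^t$.

Thus $u$ is a local upper bound with defining bounds $z^1,\dots,z^d$. Its hyperbox (2) is proper because $z^i_j\le v_j-1$ for $i<j$. ∎

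**Theorem 1.** *For all large $n$, each of the following holds for some front with at most $n$ points and some processing order.*

*(a) If $d=4$ or $d\ge6$, then $|L|=O(n^{\lceil\log_2d\rceil})$ and $N^+=\Omega(n^{d-1})$.*

*(b) If $k\ge1$ is an integer and $d\ge2^{k+1}$, then $|L|=O(n^k)$ and $N^+=\Omega(n^{d-\lceil d/2^k\rceil})$.*

*Proof.* Let $m=\Theta(n)$ be odd, with $dm\le n$.

(a) Put $k=\lceil\log_2d\rceil$. There is a search tree whose keys occupy $k$ levels, with at least two keys on every level below the root. To find it, fill the levels from the top. If the last level gets only one key, then $d=2^{k-1}+1\ge9$. The preceding level then has at least four keys, and one with no key below it can be moved down. Finally, label the nodes from left to right.

Let $J_l$ be the set of keys on level $l$. Add coordinate $1$ to the first set, so that $J_1=\{1,\rho\}$, where $\rho$ is the root. Let $P$ be the union of the chains on $J_1,\dots,J_k$. It is in general position. Points of different chains are incomparable, since each is unspecified where the other is specified.

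*Counting the bounds.* Along a chain, all $d$ coordinates are strictly monotone. Suppose that a bound $z$ had two non-consecutive defining points in one chain. Both are $\ge z$, so a point between them would be $>z$, which is impossible. Each chain therefore contributes no defining point, one point, or two consecutive points. This leaves $O(m^k)$ sets of defining points, each giving $O(1)$ bounds.

*Counting the hyperboxes.* Order the low bounds by the search tree, and place the other bounds anywhere. Consider the vectors $v$ with positive odd coordinates and
$$v_1+v_\rho=m+1,\qquad m/2+1\le v_j\le m\quad(j\notin J_1).$$
There are $\Omega(m^{d-1})$ of them. Condition 1 of Lemma 3 holds because every low bound has $z_1+z_\rho=m$.

For condition 2, fix $t\ge1$ and put $w=v^{(t)}$. On $J_1$, take $(y_1,y_\rho)=(m-w_\rho,w_\rho)$, which gives $y_1\le v_1=w_1$. On each other $J_l$, let $j$ be the key on the path to $t$, or any coordinate if there is no such key. By (3), there is a bound of this chain with $w_j$ in coordinate $j$, with $m-w_j\le m/2$ in one other coordinate, and with zeros elsewhere. It is $\le w$ on $J_l$. The product of these bounds is the required $y$. Lemma 3 now gives a different proper hyperbox for each $v$.

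(b) Let $J_0=\{j\le d:j\equiv1\pmod{2^k}\}$, so that $|J_0|=\lceil d/2^k\rceil$. The search tree first tests the keys in $J_0\setminus\{1\}$ in decreasing order, until it has identified the largest $j\in J_0$ with $j\le t$. It then finds $t$ among at most $2^k$ values by a balanced subtree.

Let $J_l$ collect the keys on level $l$ of these subtrees, for $1\le l\le k$. At least two subtrees are complete, so $|J_l|\ge2$. Take the chains on $J_1,\dots,J_k$ and one further point with entries $1$ on $J_0$. As before, $|L|=O(m^k)$.

Take $v_j=1$ on $J_0$, and any odd $v_j\in[m/2+1,m]$ elsewhere. The bounds on $J_0$ are the unit vectors, which gives condition 1. For condition 2, use $e_j$ on $J_0$, where $j\in J_0$ is largest with $j\le t$, and treat the chains as in (a). There are $\Omega(m^{d-|J_0|})$ choices of $v$. ∎

For $k=1$, part (b) gives $|L|=O(n)$ and $N^+=\Omega(n^{\lfloor d/2\rfloor})$. This matches the general bound $N=O(|L|^{\lfloor d/2\rfloor})$, so the hypothesis $N=|L|$ can fail by the largest possible power.

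### 4.3 Upper bounds

The algorithm depends only on comparisons. In this subsection, the values in each coordinate are therefore replaced by their ranks, so that $L\subseteq\{0,\dots,n\}^d$.

For a non-empty set $I$ of coordinates, let $\Sigma_I$ consist of the points of $\{0,\dots,n\}^I$ that are $\ge$ the projection of some bound and $>$ the projection of none. Two such points cannot differ by a positive multiple of $\mathbf 1$. Hence
$$|\Sigma_I|\le|I|\,(n+1)^{|I|-1}. \tag{4}$$

**Theorem 2.** *For every front and every order, $N=O(n^{d-1})$. If $d=5$, then $N=O(n|L|)=O(n^3)$.*

*Proof.* Consider the local upper bounds whose set of finite coordinates is $I$. By Lemma 1, their corners lie in $\Sigma_I$, and each is determined by its corner and a permutation of $I$. The first claim follows from (4).

Now let $d=5$, and work only in the coordinates $I$. Write $\max\tilde F$ for the coordinatewise maximum of the perturbed members of $F\subseteq L$. Call $F$ *free* if no $z\in L\setminus F$ has $\tilde z\le\max\tilde F$, and every member attains the maximum in some coordinate. The defining bounds of a local upper bound form a free set, which determines it.

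If $F$ is free and $|F|\ge3$, then some $z\in F$ attains the maximum in exactly one coordinate $i$, since $|I|\le5$. The set $F'=F\setminus\{z\}$ is free. Moreover, $F'$ and $i$ determine $z$: it minimizes $\tilde z_i$ among the bounds outside $F'$ that lie below $\max\tilde F'$ in all other coordinates. Up to a constant factor, it therefore suffices to count free sets of size at most two.

In a free pair $\{z,z'\}$, one member, say $z'$, attains the maximum on a set $S$ of at most two coordinates. Fix $z$ and $S$. Two different partners $z',z''$ must be incomparable on $S$ after perturbation, since otherwise one of the pairs would not be free. Their restrictions to $S$ thus cannot differ by a multiple of $\mathbf 1$. This includes the multiple zero, because ties are broken alike in all coordinates. So there are at most $2n+1$ partners, and $N=O(n|L|)$. Finally, $|L|=O(n^2)$. ∎

The next theorem shows that the exponent $\lceil\log_2d\rceil$ in Theorem 1(a) is forced.

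**Theorem 3.** *Let $k=\lceil\log_2d\rceil$. For every front and every order,*
$$N=O\Big(n^{d-1}\,\big(|L|/n^k\big)^{1/(k+1)}\,\log^{d-1}n\Big).$$
*In particular, if $|L|=O(n^{k-\delta})$ for a fixed $\delta>0$, then $N=o(n^{d-1})$.*

*Proof.* By the preceding proof, only $O(n^{d-2})$ local upper bounds have an infinite coordinate. This is within the claimed bound. For the others, fix the order of the defining bounds and rename the coordinates so that $z^1\prec\dots\prec z^d$. By Lemma 1, each such local upper bound can be identified with its corner $v\in\Sigma:=\Sigma_{\{1,\dots,d\}}$.

*Step 1: grouping the corners.* For $j<d$, let $D_j(v)$ be the smallest dyadic interval $[a2^s,(a+1)2^s)$ that contains $\mathrm{rk}(z^j)$ and $\mathrm{rk}(z^{j+1})$. These ranks lie in its left and right half, respectively. The intervals $D_j(v)$ are the branching nodes of the binary tree formed by the binary expansions of the $d$ ranks.

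A binary tree with $d$ leaves has a leaf below at least $k$ branching nodes. So there are an index $t$ and a set $A\subseteq\{1,\dots,d-1\}$ with $|A|=k$ and
$$\mathrm{rk}(z^t(v))\in D_j(v)\qquad\text{for all }j\in A.$$
Group the corners by $t$, $A$ and the lengths of all $D_j$. There are $O(\log^{d-1}n)$ groups. Let $W$ be a non-empty one.

*Step 2: corners on a common line.* Let $j\in A$, and suppose that $v,v'\in W$ differ only in coordinate $j$, with $v'_j<v_j$. We claim that
$$z^t_j(v)\ge v'_j. \tag{5}$$

Since $C_j(v')\subseteq C_{j+1}(v)$, Lemma 1 gives $\mathrm{rk}(z^{j+1}(v))\le\mathrm{rk}(z^j(v'))$. The first rank is in the right half of $D_j(v)$, and the second is in the left half of $D_j(v')$. These dyadic intervals have equal length, so $D_j(v')$ lies entirely to the right of $D_j(v)$.

It follows that $z^t(v)\prec z^t(v')$. Hence $z^t(v)$ belongs to $C_t(v)$ but not to $C_t(v')$. The conditions defining these two sets differ only in coordinate $j$, which proves (5).

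*Step 3: counting.* For $v\in W$ and $j\in A$, consider the grid points obtained from $v$ by replacing $v_j$ with an integer in $(z^t_j(v),v_j]$. They lie between $z^t(v)$ and $v$, so they belong to $\Sigma$. For fixed $j$, these sets are disjoint for different $v$, by (5). Therefore
$$\sum_{v\in W}\sum_{j\in A}\big(v_j-z^t_j(v)\big)\le k|\Sigma|.$$
For at least half of the corners in $W$, all $k$ differences are thus at most $\Gamma=2k|\Sigma|/|W|$. Note that $\Gamma\ge1$.

Such a corner is determined by $z^t$, the $k$ differences, and its coordinates outside $A\cup\{d\}$. Indeed, Lemma 1 gives
$$v_d=\min\{z_d:\ z\in L,\ z_i<v_i\text{ for all }i<d\}.$$
Consequently $|W|/2\le|L|\,(\Gamma+1)^k(n+1)^{d-1-k}$. Together with (4), this yields
$$|W|^{k+1}=O\big(n^{(d-1)(k+1)}\,|L|/n^k\big).$$
Summing over the groups and the $d!$ orders completes the proof. ∎

## 5 Particular Processing Orders

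The order in Theorem 1 was designed to be bad. This section treats orders that an implementation is likely to use. Both proofs exhibit many test points for which Lemma 2 gives different pairs $(z^1,z^2)$, and hence different proper hyperboxes.

### 5.1 Order of creation

**Theorem 4.** *For all large $n$, there are a front with at most $n$ points and an insertion sequence for which every order of creation gives $N^+=\Omega(n^{d-2})$.*

*Proof.* Let $m=\lfloor n/d\rfloor$. Call $3,\dots,2\lfloor d/2\rfloor$ the *main* coordinates. Insert three groups of points, in the following order.

- **Group $G$.** For even $d$, this is one point $g^1$ with $(p_1,p_2)=(1,3)$. For odd $d$, it consists of the points $g^b$ with $(p_1,p_2,p_d)=(b,\ b+2,\ m+1-b)$, for $1\le b\le m$.
- **Group $Q$.** These are the staircases $S(j+1,j)$ for odd main $j$, one after another. Each point also gets a second coordinate in $(1,2)$. These values decrease strictly in the order of insertion.
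- **Group $T$.** These are the staircases $S(j,j+1)$ for odd main $j$, one after another.

The points are mutually non-dominated and in general position. Below, take $b=1$ if $d$ is even. Statements about the extra coordinate $d$ apply only if $d$ is odd. The test points are
$$x_1=b+\tfrac12,\qquad x_2=\tfrac52,\qquad x_d=m-b+\tfrac12,\qquad x_j=m+a_j+\tfrac12\quad(j\text{ main}),$$
with integers $2\le a_j\le m$. There are at least $(m-1)^{d-2}$ of them.

*Two layers of bounds.* Consider the bounds with $z_1\le b$ and $z_i<x_i$ for all $i\ge3$. None is $<g^b$, so each has $z_1=b$ or $z_2\ge b+2$. Let $L_1$ consist of those with $z_1=b$, and $L_2$ of those with $z_2=b+2$.

In either layer, $g^b$ is a defining point, and no $g^{b'}$ with $b'<b$ can be one. Thus $z_2<2$ in $L_1$, and $z_1=0$ in $L_2$. In both layers $z_d=m-b$, because $z\not<g^{b+1}$ when $b<m$. We will see that both layers are non-empty. By Lemma 2, $z^1$ is then the first element of $L_1$, and $z^2$ is the first element of $L_2$.

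In $L_2$ we have $z_2>2$, so $Q$ plays no role. On the main coordinates, $L_2$ consists of all products of bounds of the staircases in $T$ that lie below $x$.

For $L_1$, consider the moment just before $T$ is inserted, and the low bounds with $z_1=b$, $z_2<2$ and $z_d=m-b$. Those with $z_2=0$ are the products of bounds of the staircases in $Q$. Call such a product *regular* if it does not use $c_0$. Its odd main coordinates exceed $m$, so it survives the insertion of $T$.

Every other bound under consideration has a zero in an odd main coordinate. This is clear if $z_2=0$. Otherwise $z_2=q_2$ for some point $q$ of a staircase $S(j+1,j)$. If $z_j>0$, its defining point $q'$ belongs to the same staircase and has $q'_j<q_j$. Then $q'$ was inserted later, so $q'_2<q_2=z_2$, which is impossible for a defining point.

A low bound with $z_j=0$ and $z_{j+1}\le m$ is deleted by $S(j,j+1)$. All non-regular members of the final layer $L_1$ are therefore created by $T$ and come after the regular ones. In particular, $z^1$ is regular.

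*The order within a layer.* Let $z,z'$ both be regular members of $L_1$, or both be members of $L_2$. Suppose that they differ only in the plane of one staircase, where they equal $c_a$ and $c_{a'}$ with $a>a'$ and $a\ge2$.

After $G$ has been inserted, their ancestors change only in main coordinates, and each plane evolves as described after Definition 4. Point $a$ of this staircase creates $c_a$, while a later point creates $c_{a'}$. Once the staircase is complete, the ancestor of $z$ therefore precedes that of $z'$. From then on, both ancestors are replaced by the same points in the same coordinates, which preserves their order. Thus $z\prec z'$.

The first bound of each layer hence uses the largest available index in every plane. This gives $z^1_j=m+a_j$ for odd main $j$, and $z^2_j=m+a_j$ for even main $j$. Also $z^1_1=b$. So the pair $(z^1,z^2)$ determines $x$. ∎

Together with Theorem 2, this proves that the worst case for $d=5$ is $\Theta(n^3)$.

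### 5.2 Sorting by a comparison rule

The non-incremental version of LKF17 sorts its input by the last coordinate. The following result covers every fixed rule for breaking ties in this sort, and every other fixed sorting rule.

It uses the theorem of Fishburn and Graham [9]: *for all $d$ and $s$, there is an $M$ such that every total order on $\{1,\dots,M\}^d$ is lexicographic on some subgrid $X_1\times\dots\times X_d$ with all $|X_i|=s$.*

**Theorem 5.** *For every comparison rule and all large $n$, there are a reference point and a front with at most $n$ points for which $N^+=\Omega(n^{d-4})$.*

*Proof.* Assume $d\ge5$, since the claim is trivial for $d=4$. Apply the Fishburn–Graham theorem with $s=n+1$. Any front with at most $n$ points can be mapped into the subgrid, together with its reference point, by increasing maps of the coordinates. It therefore suffices to treat a given lexicographic rule.

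Let $h$ be the most significant of the coordinates $3,\dots,d$, and call the other $d-3$ of them *main*. For main coordinates, write $i\to j$ if lowering coordinate $i$ and raising coordinate $j$ moves a vector earlier. This defines a tournament. Like every tournament, it has a directed Hamiltonian path
$$i_0\to i_1\to\dots\to i_{d-4}.$$

Put $m=\lfloor n/d\rfloor$. Let $T$ consist of the staircases $S(i_{s-1},i_s)$ with $s$ odd, and $Q$ of those with $s$ even. For every even $s\ge0$, add to $Q$ a *floor* point with entry $m+\frac12$ in coordinate $i_s$.

Give the points of $Q$ distinct entries in $(1,2)$ in a further coordinate $\gamma$. The largest of these entries, $\theta$, goes to the floor point of $i_0$. Choose $\gamma$ and add further points as follows, where the *leading* coordinate is the more significant of $2$ and $h$.

| Case | Condition | $\gamma$ | Further points |
|---|---|---|---|
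| I | The leading coordinate is $2$ and ascending, or is $h$ and descending | $2$ | $(p_1,p_2)=(1,3)$ and $(p_2,p_h)=(1,1)$ |
| II | Not Case I, and $h$ is ascending | $h$ | $(p_2,p_h)=(3,2)$ |
| III | Not Case I, and $h$ is descending | $h$ | $(p_2,p_h)=(3,1)$ |

The result is a front in general position. The $m^{d-4}$ test points are
$$x_1=\tfrac32,\qquad x_2=x_h=\tfrac52,\qquad x_{i_s}=m+a_s+\tfrac12,$$
with $a_0=1$ and integers $1\le a_s\le m$ for $s\ge1$.

Two types of low bounds matter.

- **Type Q: $z_\gamma=0$.** The floor points force $z_{i_s}>m$ for even $s$, so $T$ plays no role. The main part is a product of bounds of the staircases in $Q$, with $c_0$ raised to $(m,m+\frac12)$ and the remaining main coordinates constant.
- **Type T: $z_\gamma\ge\theta$.** No point of $Q$ constrains the main part, which is a product of bounds of the staircases in $T$.

For each value of $(z_1,z_2,z_h)$ selected below, all such products occur, by the criterion of Section 2.2. Since $i_{s-1}\to i_s$, the first product below $x$ uses $c_{a_s}$ in each plane. It remains to show that one of $z^1,z^2$ is the first product of Type Q and the other is the first product of Type T. Only bounds with $z_i<x_i$ for all $i\ge3$ are considered.

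*Case I.* A bound with $z_2<x_2$ has $z_1\ge1$. If $z_1=1$, then either $(z_2,z_h)=(0,1)$, or $1\le z_2<2$ and $z_h=0$. The leading coordinate favors $(0,1)$, so $z^1$ has Type Q. Every candidate for $z^2$ has $z_1=0$ and hence $z_2\ge3$. Thus $z^2$ has $(z_1,z_2,z_h)=(0,3,0)$ and Type T.

*Cases II and III.* All low bounds have $z_1=0$ and $z_2\in\{0,3\}$. The bound $z^1$ is the first one with $z_2=0$. In Case II, all of these have $z_h=2$. In Case III, the largest value of $z_h$ comes first. This value is $\theta$, with the floor point of $i_0$ as its defining point. In both cases $z^1$ has Type T.

Among the low bounds with $z_2=3$, the first has $z_h=0$. In Case II this is because $h$ is ascending, and in Case III there is no other value. This bound has Type Q. It has a larger second coordinate and a smaller $h$-th coordinate than $z^1$, so outside Case I it precedes $z^1$. By Lemma 2, it is $z^2$.

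In every case, $(z^1,z^2)$ determines all $a_s$. Hence $N^+\ge m^{d-4}$. ∎

## 6 Conclusions and Outlook

This paper has determined the worst-case size of the two-stage box decomposition, over fronts in general position and processing orders, for every fixed $d\ge4$. Except when $d=5$, it saves only a factor of order $n$ over the full grid. For large $d$, neither an order of creation nor a fixed sorting rule comes close to the bound $n^{\lfloor d/2\rfloor}$.

These are worst-case results about one partitioning algorithm. They say nothing about typical fronts, and they are not lower bounds on the complexity of EHVI itself. The integration formulas of [14] are unaffected. The remedy is to omit the second stage and use the hyperboxes (1), which need only the bounds and their defining points. For fronts in general position, this gives exactly $|L|$ hyperboxes and restores the time $O(n^{\lfloor d/2\rfloor})$ per evaluation.

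Some questions are left for future research. The exponent in Theorem 1(b) has been shown here to be optimal only for $k=1$. Gaps remain between Theorem 2 and Theorems 4 and 5, except for orders of creation with $d=5$. Random processing orders have not been analyzed.
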